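# Branching on variables cannot replace large multipliers: exponential lower bounds for the QCR method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QCR method of Billionnet, Elloumi and Plateau convexifies a 0-1 quadratic program with linear equality constraints. It adds multiples of the given constraints and of the terms $x_i^2-x_i$ to the objective, and then applies branch-and-bound. We show that restricting the size of these multipliers can increase the search tree from one node to exponentially many.

For some $\gamma>0$ and infinitely many $n$, we construct a program with $n$ variables and all data in $\{0,\pm1\}$ whose best QCR reformulation has no gap at the root. If the multipliers of the terms $x_i^2-x_i$ are at most $2^{2^{\gamma n}}$ in absolute value, then branching on variables needs $2^{\gamma n}$ nodes just to bring the gap below $\gamma n$. This holds even if a new reformulation is chosen at every node. Both exponents are best possible for these instances, up to the value of $\gamma$.

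With a bounded number of nonzeros per constraint, we obtain $2^{\gamma n/\log n}$ nodes. For every fixed $d$, with instances and $\gamma$ depending on $d$, both results extend to sum-of-squares bounds of degree $2d$, combined with cuts and disjunctions on at most $d$ variables.

**Keywords:** Quadratic 0-1 programming, Convex reformulation, Semidefinite programming, Branch-and-bound, Bit complexity, Lower bounds.

## 1 Introduction

We study the problem

$$(QP):\quad \text{Min}\ \{g(x)=x^\top Qx+c^\top x:\ Ax=b,\ x\in\{0,1\}^n\},$$

where $A$ has $m$ rows. For $\alpha\in\mathbb R^{m\times n}$ and $u\in\mathbb R^n$, the function

$$g_{\alpha,u}(x)=g(x)+(\alpha x)^\top(Ax-b)+\sum_{i}u_i(x_i^2-x_i)$$

agrees with $g$ at all feasible points. Billionnet, Elloumi and Plateau [3] select $(\alpha,u)$ so that $g_{\alpha,u}$ is convex and its continuous relaxation bound is largest. Their Theorem 1 identifies this bound with the value of a semidefinite relaxation, and they present the computation of $(\alpha,u)$ as a polynomial-time preprocessing step. Their method, QCR, improves on the eigenvalue method of [9] and was extended in [2].

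Polynomial-time solvability of a semidefinite program requires some control of the size of its solutions. One might expect this to matter little for QCR, since every convex $g_{\alpha,u}$ gives a correct algorithm and a loss in the bound can be made up by branching. We ask how much branching this takes.

For linear relaxations, the size of the numbers is no obstacle. Dual solutions have polynomial length, and even general disjunctions can be given short coefficients at a polynomial cost in nodes [4].

For semidefinite relaxations, O'Donnell [13] showed that degree-two certificates may need doubly exponential coefficients. Raghavendra and Weitz [15] obtained this for quadratic equations in $n$ binary variables, with $2^{\Omega(\sqrt n)}$ bits needed up to degree $\Omega(\sqrt n)$. Hakoniemi [8] proved a bound of the same order for refutations of any degree. For linearly constrained binary programs, Hu [10] showed that the relaxation behind QCR can have singularity degree $\lfloor n/2\rfloor$. Hu and Xu [11] derive convex reformulations from facially reduced relaxations.

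The bit-size bounds above rest on a chain of repeated squarings. Such a chain can be linearized, and it then forces large QCR multipliers at the root (see the example in Section 2). However, its approximate solutions disappear when one block of variables is fixed. Taking disjoint copies or larger blocks shortens the chain. In this way one reaches only the order $2^{\sqrt n}$ for the number of nodes and the number of bits simultaneously.

We make both exponents linear in $n$. Our instances have data in $\{0,\pm1\}$, and QCR solves them at the root with $\|u\|_\infty\le 2^{2^{O(n)}}$. With $\|u\|_\infty\le2^{2^{\gamma n}}$, branching on variables needs $2^{\gamma n}$ leaves, even if the problem is reformulated at each node (Theorem 3). Complete enumeration has $2^n$ leaves, so no larger separation is possible apart from the constant $\gamma$. We know of no earlier result of this kind.

Section 2 turns certain systems of real quadratic equations into hard 0-1 programs. As in [15], each real variable becomes a sum of bits, which is analysed with Grigoriev's knapsack functional [7]. Section 3 contains the main new step: systems whose approximate solutions survive when many variables are set to zero. Section 4 concludes.

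## 2 From triangular systems to 0-1 programs

Write $X$ for the feasible set of $(QP)$, $opt$ for its optimal value, and $\overline X=\{x\in[0,1]^n:Ax=b\}$. The Euclidean norm is $|\cdot|$, and $\beta(y)=y^2-y$.

A *$d$-local tree* is a binary tree in which each inner node asks a yes/no question about the values of at most $d$ variables. We denote by $X_\nu$ the set of points of $X$ that reach the node $\nu$. In a *variable tree*, each question asks for the value of one variable. In that case $\overline X_\nu$ is the subset of $\overline X$ defined by the fixings made above $\nu$.

We consider two kinds of lower bound at a node $\nu$.

- In a variable tree, a *QCR bound of weight $B$* is a number $\min\{g_{\alpha,u}(x):x\in\overline X_\nu\}$, where $\|u\|_\infty\le B$ and $g_{\alpha,u}$ is convex on $\overline X_\nu$. The parameters may depend on $\nu$, and $\alpha$ is unrestricted.

- A *level-$d$ bound of weight $B$* is a number $v$ such that
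$$g-v=\sum_i r_i^2+f\quad\text{on }\{x\in\mathbb R^n:Ax=b\}.\tag{1}$$
Here $\deg r_i\le d$, $\deg f\le 2d$, and the absolute values of the coefficients of $f$ sum to at most $B$. Moreover, $f$ is a sum of terms $qr^2$, where $\deg r\le d$ and $q$ is a polynomial in at most $d$ variables that is nonnegative on $X_\nu$.

The choices $q=\pm\beta(x_i)$ give the usual sum-of-squares bounds of degree $2d$. The definition also grants, without proof, every inequality on at most $d$ variables that is valid at the node. For $d\ge3$ these include the McCormick and triangle inequalities.

We call $(QP)$ *$(\Lambda,B,\Delta)$-hard at level $d$* if both of the following hold:

- Every variable tree with fewer than $\Lambda$ leaves has a leaf at which all QCR bounds of weight $B$ are at most $opt-\Delta$.
- The same is true of $d$-local trees and level-$d$ bounds of weight $B$.

We call $(QP)$ *QCR-exact* if, for some $(\alpha,u)$, the function $g_{\alpha,u}$ is convex on $\mathbb R^n$ and has minimum $opt$ on $\overline X$.

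**Triangular systems.** Let $\sigma_{ts}\in\{0,\pm1\}^D$ for $1\le s<t\le T$. Consider the following equations in the unknowns $p_t\in\mathbb R^D$ and $z_t\in\mathbb R$:

$$|p_t|^2+z_t^2=\ell_t(p),\qquad \ell_t(p)=\sum_{s<t}\sigma_{ts}^\top p_s\qquad(t=1,\dots,T).\tag{2}$$

We call $t$ a *stage*. By induction on $t$, the only real solution is zero.

The system is *$(e,\varepsilon,\Gamma)$-deceptive* if, for every set $S$ of at most $e$ stages, there are a stage $a\notin S$, a number $\delta\in[0,\varepsilon]$ and a point $(p,z)$ such that

$$\begin{cases}p_t=0,\ z_t=0&(t\in S),\\ |p_t|^2+z_t^2=\ell_t(p)+\delta\,\mathbf 1_{t=a}\le1&(1\le t\le T),\\ \sum_t z_t\ge\Gamma.\end{cases}\tag{3}$$

**The 0-1 program.** Fix an integer $K$. The program has one special variable $x_0$, and one *block* of variables for each of the $T(D+1)$ scalar unknowns of (2).

A block contains $2K$ *bits* $x_1,\dots,x_{2K}$ and variables $\bar x_1,\dots,\bar x_{2K}$. It also contains four variables $y_{ij},y'_{ij},y''_{ij},y'''_{ij}$ for each ordered pair $i\ne j$. Its constraints are

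$$x_i+\bar x_i=x_0,\qquad y_{ij}+y'_{ij}=x_i,\qquad y_{ij}+y''_{ij}=x_j,\qquad y_{ij}+y'''_{ij}=x_i+x_j.\tag{4}$$

Let $\tau_i=1$ for $i\le K$ and $\tau_i=-1$ for $i>K$. With the block we associate the linear forms

$$w=\sum_i\tau_ix_i,\qquad [w^2]=\sum_ix_i+\sum_{i\ne j}\tau_i\tau_jy_{ij}.$$

We name the form $w$ after the unknown $p_{tj}$ or $z_t$ that it represents. The remaining constraints are

$$\sum_{j=1}^D[p_{tj}^2]+[z_t^2]=\ell_t(p)\qquad(t=1,\dots,T).\tag{5}$$

Let $(P)$ be the problem of minimizing $g=x_0-\sum_tz_t$ over the binary solutions of (4) and (5). It has

$$n=1+T(D+1)(16K^2-4K)$$

variables. All its data lie in $\{0,\pm1\}$, with $Q=0$ and $b=0$.

At a binary point, (4) forces $y_{ij}=x_ix_j$, so (5) becomes (2). Thus $X$ consists of the origin and of the points with $x_0=1$ in which every block has $w=0$. The bits of different blocks can be chosen independently. In particular, $opt=0$.

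**Theorem 1.** *Let $d\ge1$ and $K=5d$.*

*(i) Problem $(P)$ is QCR-exact, with $\|u\|_\infty\le2^{2^{O(n)}}$.*

*(ii) If (2) is $(e,\varepsilon,\Gamma)$-deceptive and $0<\varepsilon\le1/(10d)$, then $(P)$ is $\left(2^{e/d},\ \frac1{4d\varepsilon},\ \Gamma-2\right)$-hard at level $d$.*

We use one known result. The *literals* of a block are $x_i$ for $i\le K$ and $1-x_i$ for $i>K$. Their sum is $K+w$.

**Lemma 1** (Grigoriev [7]). *For $|\omega|\le1$, let $E_\omega$ be the linear functional on functions of the $2K$ bits that gives each product of $j$ distinct literals the value*

$$\prod_{i=0}^{j-1}\frac{K+\omega-i}{2K-i}.$$

*Then $E_\omega(f^2)\ge0$ when $\deg f\le K-1$, and $E_\omega((w-\omega)f)=0$ when $\deg f<2K$.*

*Proof of Theorem 1(i).* At all real solutions of (4),

$$\begin{aligned}2(x_ix_j-y_{ij})&=\beta(y_{ij})-\beta(y'_{ij})-\beta(y''_{ij})+\beta(y'''_{ij}),\\ 2(x_0x_i-x_i)&=\beta(x_0)+\beta(x_i)-\beta(\bar x_i).\end{aligned}$$

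Hence, on the subspace $Ax=0$, the functions $w^2-[w^2]$ and $x_0w-w$ are linear combinations of the terms $\beta(x_i)$, where $x_i$ now ranges over all variables. By (5), the same is true of

$$F_t=|p_t|^2+z_t^2-x_0\ell_t(p)\qquad\text{and}\qquad x_0^2-x_0\sum_tz_t-g,$$

with coefficients $O(n)$.

For $s=T,T-1,\dots,1$, define $\rho_s=T\big(1+D(\sum_{t>s}\rho_t)^2\big)$. Put

$$H=x_0^2-x_0\sum_tz_t+\sum_t\rho_tF_t.$$

There is a vector $u$ such that $H=g+\sum_iu_i\beta(x_i)$ on $Ax=0$. Completing the squares in each $p_s$ and $z_s$ gives

$$H\ \ge\ x_0^2\left(1-\sum_s\frac{1+|\sum_{t>s}\rho_t\sigma_{ts}|^2}{4\rho_s}\right)\ \ge\ \frac34x_0^2 .$$

So $H$ is a positive semidefinite quadratic form on $\mathbb R^n$.

The quadratic $H-g-\sum_iu_i\beta(x_i)$ vanishes on $Ax=0$. It therefore equals $(\alpha x+\mu)^\top Ax$ for some $\alpha$ and $\mu$. Then $g_{\alpha,u}=H-\mu^\top Ax$ is convex, is nonnegative on $\overline X$, and is zero at the origin.

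Finally, $R_s=1+\sum_{t\ge s}\rho_t$ satisfies $R_s\le2TDR_{s+1}^2$. Hence $R_1\le(2TD)^{2^T}$, and $\|u\|_\infty=O(nR_1)$. $\square$

*Proof of Theorem 1(ii).* A *restriction* $\pi$ sets $x_0=1$ and assigns all bits of some blocks, with $w=0$ in each of them. These blocks are *closed* and the others are *open*. Let $X_\pi$ be the set of feasible points that agree with $\pi$.

*Step 1: choice of a leaf.* Take a $d$-local tree with fewer than $2^{e/d}$ leaves. Variable trees are a special case. Following the adversary argument of [14], we descend from the root and maintain $X_\pi\subseteq X_\nu$. Initially all blocks are open.

If the answer at the current node is constant on $X_\pi$, follow it. Otherwise move to a child with at most half of the leaves, and choose a point of $X_\pi$ that reaches this child. Close the at most $d$ blocks involved in the question, using the values of that point.

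The second case occurs fewer than $e/d$ times. We therefore reach a leaf $\nu$ with $X_\pi\subseteq X_\nu$ and at most $e$ closed blocks.

*Step 2: a functional.* Let $S$ be the set of stages that contain a closed block, and take $a$, $\delta$ and a point as in (3). This point assigns to each block a value $\omega\in[-1,1]$, which is zero for closed blocks.

Given a polynomial in $x$, substitute $x_0=1$ and $y_{ij}=x_ix_j$, eliminate the other auxiliary variables by (4), and apply $\pi$. The result is a function of the open bits, whose degree is at most twice the original degree. Apply to it the product of the functionals $E_\omega$ of the open blocks. This defines a linear functional $E$ with

$$E(1)=1,\qquad E(\beta(x_i))=0,\qquad E(g)\le1-\Gamma.$$

Tensor products of positive semidefinite matrices are positive semidefinite, and $4d\le K-1$. So $E$ is nonnegative on squares of polynomials of degree at most $4d$ in the bits. We need three further properties.

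(a) *Every monomial of degree at most $2d$ has value in $[0,1]$.* It is a Boolean function of at most $4d$ bits, so it and its complement are such squares.

(b) *$E(qr^2)\ge0$ for each term allowed in (1).* After substitution, $q$ depends on at most $2d\le K$ open bits. Every assignment of these bits extends to a point of $X_\pi\subseteq X_\nu$. Thus $q$ is a nonnegative function of these bits, and its square root has degree at most $2d$ in them. The polynomial $r$ also has degree at most $2d$ in the bits.

(c) *Every variable of an open block has value in $[2/15,13/15]$.* It is a nonconstant Boolean function of two bits. The indicator of each assignment of two bits has value at least
$$\frac{(K-1)(K-2)}{2K(2K-1)}\ge\frac2{15}.$$

*Step 3: a shift.* The block $z_a$ is open. Let $h\in\mathbb R^n$ have the entry $-\delta$ at the variable $y_{12}$ of this block, the entry $\delta$ at its variables $y'_{12},y''_{12},y'''_{12}$, and zeros elsewhere. Then $g(x+h)=g(x)$. We claim that

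$$E\big(r(x)\,A(x+h)\big)=0\qquad\text{whenever }\deg r\le2d-1.\tag{6}$$

The rows (4) vanish identically after substitution, and they vanish at $h$. For row $t$ of (5), Lemma 1 allows us to replace each $w$ by $\omega$ and each $w^2$ by $\omega^2$. By (3), this gives $E(r\,(Ax)_t)=\delta\mathbf 1_{t=a}E(r)$. Since $(Ah)_t=-\delta\mathbf 1_{t=a}$, equation (6) follows.

*Step 4: QCR bounds.* Suppose that the tree is a variable tree. Put

$$\hat x=E(x)+h,\qquad \Sigma=E(xx^\top)-E(x)E(x)^\top\succeq0.$$

A variable fixed at $\nu$ is constant on $X_\pi$, so it is $x_0$ or lies in a closed block. By (6) and (c), $\hat x\in\overline X_\nu$, and its coordinates in open blocks lie strictly between 0 and 1.

By (6) we also have $A\Sigma=0$, and $\Sigma$ is supported on the open blocks. Small moves from $\hat x$ along the range of $\Sigma$ therefore stay in $\overline X_\nu$. If $g_{\alpha,u}$ is convex on $\overline X_\nu$, its Hessian thus has a nonnegative inner product with $\Sigma$. Using (6) to remove the term in $\alpha$, we obtain

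$$g_{\alpha,u}(\hat x)\le E\big(g_{\alpha,u}(x+h)\big)=E(g)+\sum_iu_ih_i\big(E(x_i)+\hat x_i-1\big)\le1-\Gamma+4\delta\|u\|_\infty.\tag{7}$$

This is at most $2-\Gamma$ when $\|u\|_\infty\le1/(4d\varepsilon)$.

*Step 5: level-$d$ bounds.* The two sides of (1) differ by a combination of the rows of $Ax$, with polynomial coefficients of degree at most $2d-1$. Evaluate both sides at $x+h$ and apply $E$. By (6),

$$E(g)-v\ge E(f(x+h)).$$

By (a), the shift changes the value of each monomial of $f$ by at most $(1+\delta)^{2d}-1\le4d\delta$. By (b), $E(f)\ge0$. If the weight is at most $1/(4d\varepsilon)$, then $E(g)-v\ge-1$. Hence $v\le2-\Gamma$. $\square$

**Remark**

The pair $(\hat x,\ \Sigma+\hat x\hat x^\top)$ satisfies the fixings at $\nu$. It also satisfies every constraint of the semidefinite relaxation in [3], except for four diagonal equations, each violated by at most $\varepsilon$. So the lower bound on the tree also applies to a method that uses this relaxation with feasibility tolerance $\varepsilon$.

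**Example**

A linearized form of the chain in [15] shows the effect at the root. Take $K=3$ and eleven blocks $w_1,\dots,w_{11}$, which gives 1453 variables. Minimize $x_0-4w_{11}$ subject to (4) and

$$[w_1^2]=0,\qquad [w_t^2]=w_{t-1}\quad(t=2,\dots,11).$$

The proof of (i), with $\rho_{11}=44$ and $\rho_{t-1}=11\rho_t^2$, shows that QCR attains the optimum 0.

Now take $\omega_t=2^{-2^{11-t}}$. Only the first equation is violated, by $\delta=2^{-2048}$. Step 4 needs positivity only on squares of degree-two polynomials in the bits, so $K=3$ suffices, with $1/8$ in place of $2/15$ in (c). As in (7), every QCR bound at the root is at most $-1+4\delta\|u\|_\infty$. Reaching $-1/2$ therefore requires a multiplier of absolute value at least $2^{2045}$, which is beyond the range of double precision.

## 3 Hard instances

We now construct deceptive systems. Section 3.1 obtains sparse ones from depth-robust graphs. Section 3.2 removes the remaining logarithmic factor by using dense equations and cancellation.

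### 3.1 Instances with sparse constraints

**Theorem 2.** *For every $d\ge1$ there is $\gamma>0$ such that, for infinitely many $n$, some instance of $(QP)$ with $n$ variables has the following properties. Its data lie in $\{0,\pm1\}$, and it has $O(n)$ constraints with $O(d^2)$ nonzeros each. It is QCR-exact, and it is $\big(2^{\gamma n/\log n},\,2^{2^{\gamma n}},\,\gamma n\big)$-hard at level $d$.*

*Proof.* Alwen, Blocki and Pietrzak [1], building on Erdős, Graham and Szemerédi [6], proved the following. There are constants $c_1,c_2>0$ and, for infinitely many $T$, an acyclic digraph on $T$ vertices with in-degrees at most two, such that deleting any set of at most $c_1T/\log T$ vertices leaves a directed path with at least $c_2T$ vertices.

Number the vertices in topological order. Take $D=1$, with $\sigma_{ts}=1$ if $(s,t)$ is an arc and $\sigma_{ts}=0$ otherwise.

Let $|S|\le c_1T/(3\log T)$ and $M=\lfloor c_2T/2\rfloor$. There is a path $v_1,\dots,v_{2M}$ that avoids $S$ and all in-neighbours of $S$. Set

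$$p_{v_j}=2^{-2^{M-j}}\quad(j\le M),\qquad p_{v_j}=\tfrac12\quad(j>M),$$

and $p_t=0$ off the path. Let $a=v_1$ and $\delta=p_a^2=2^{-2^M}$.

All values $\ell_t(p)$ lie in $[0,1]$, and they vanish on $S\cup\{a\}$. For $j\ge2$ we have $\ell_{v_j}(p)\ge p_{v_{j-1}}\ge p_{v_j}^2$. We may therefore define

$$z_t=\big(\ell_t(p)+\delta\mathbf 1_{t=a}-p_t^2\big)^{1/2}.$$

Since $z_{v_j}\ge1/2$ for $j>M$, the system is $\big(c_1T/(3\log T),\,2^{-2^M},\,M/2\big)$-deceptive. Apply Theorem 1, with $n=\Theta(d^2T)$. $\square$

### 3.2 Instances with optimal exponents

**Theorem 3.** *For every $d\ge1$ there is $\gamma>0$ such that, for infinitely many $n$, some instance of $(QP)$ with $n$ variables has the following properties. Its data lie in $\{0,\pm1\}$, and it has $O(n)$ constraints. It is QCR-exact with $\|u\|_\infty\le2^{2^{O(n)}}$, and it is $\big(2^{\gamma n},\,2^{2^{\gamma n}},\,\gamma n\big)$-hard at level $d$.*

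By Theorem 1, it suffices to prove the following lemma.

**Lemma 2.** *There are absolute constants $D$ and $k$ with the following property. For every sufficiently large power of two $N$, some system (2) with $T=kN$ is $\big(N/16,\ 2^{-2^{N/4}},\ N/2\big)$-deceptive.*

Here every stage influences all later stages, so we cannot avoid the in-neighbours of $S$. Instead, we make their contributions cancel on $S$. The use of intervals in which $S$ is sparse is borrowed from depth-robust graphs [6] and tree codes [16]. The passage from a Euclidean bound to a uniform bound in Step 1 is the idea behind Kashin representations [12].

*Proof.* Choose all coordinates of the vectors $\sigma_{ts}$, $1\le s<t\le T+2N$, as independent uniform signs. Stages beyond $T$ serve only to simplify notation.

We use three standard facts [17, Sections 4.2, 4.4 and 6.3].

- The unit sphere of $\mathbb R^L$ has a $\zeta$-net of size at most $(1+2/\zeta)^L$.
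- An $L\times L'$ matrix with independent centred entries in $[-1,1]$ has norm $O(\sqrt L+\sqrt{L'}+y)$, except with probability $2\exp(-y^2)$.
- Let $\xi$ have independent, centred, unit-variance, uniformly subgaussian coordinates, and let $\Pi$ be an orthogonal projector. Then $|\Pi\xi|\ge\sqrt{\operatorname{rank}\Pi}-y$, except with probability $2\exp(-\Omega(y^2))$.

*Step 1: regular intervals.* For an interval of stages $J=[a,a+L)$, put $J^+=[a+L,a+2L)$. Let $C_J$ be the $L\times DL$ matrix that maps $(p_s)_{s\in J}$ to its contribution to $(\ell_t)_{t\in J^+}$. For an absolute constant $\kappa\ge32$, call $J$ *regular* if the following two conditions hold.

**(R1)** $\|C_J\|\le\kappa\sqrt{DL}$.

**(R2)** For every $V\subseteq J$ with $|V|\ge3L/4$ and every $r\in\mathbb R^{J^+}$, some $p$ supported on $V$ satisfies
$$\ell_t(p)=0\ \ (t\in J),\qquad \ell_t(p)=r_t\ \ (t\in J^+),\qquad \max_s|p_s|\le\frac{\kappa|r|}{L\sqrt D}.$$

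We show that, for suitable $\kappa$ and $D$, the interval $J$ is regular with probability at least $1-10^{-L}$. Choose $\kappa$ so that (R1) fails with probability at most $2\exp(-DL)$. For $\lambda\in\mathbb R^{J^+}$, $\mu\in\mathbb R^J$ and $s\in J$, write

$$\xi_s=\sum_{t\in J^+}\lambda_t\sigma_{ts}+\sum_{t\in J,\ t>s}\mu_t\sigma_{ts}.$$

Fix $V'\subseteq J$ with $|V'|\ge L/2$, and condition on the signs with $t\in J$. In $(\mathbb R^D)^{V'}$, the terms in $\mu$ span a space of dimension at most $L$. Let $\Pi$ project onto its orthogonal complement. For $D\ge4$, the rank of $\Pi$ is at least $DL/4$.

For a fixed unit vector $\lambda$, the coordinates of $C_J^\top\lambda$ satisfy the hypotheses of the third fact. Hence

$$|\Pi(C_J^\top\lambda)_{V'}|\ge\sqrt{DL}/4,$$

except with probability $2\exp(-\Omega(DL))$. Take a union bound over a $1/(8\kappa)$-net and over the at most $2^L$ sets $V'$. If $D$ is a large enough constant, then with probability at least $1-10^{-L}$ both (R1) and the inequality

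$$\Big(\sum_{s\in V'}|\xi_s|^2\Big)^{1/2}\ge\frac{\sqrt{DL}}8\,|\lambda|\tag{8}$$

hold, the latter for all $\lambda$, $\mu$ and $V'$.

Inequality (8) implies (R2). Given $V$, obtain $V'$ by deleting the $\lfloor L/4\rfloor$ indices with the largest $|\xi_s|$. By (8), some remaining index has $|\xi_s|\ge\sqrt D|\lambda|/8$, and so do all the deleted ones. Therefore

$$\sum_{s\in V}|\xi_s|\ge\frac{L\sqrt D}{32}\,|\lambda|.$$

The linear functional $(\xi_s)_{s\in V}\mapsto\lambda^\top r$ is thus well defined. Its norm with respect to $\sum_s|\xi_s|$ is at most $32|r|/(L\sqrt D)$. By the Hahn–Banach theorem it is represented by a vector $p$, supported on $V$, with $\max_s|p_s|$ at most this number. The identity $\sum_s\xi_s^\top p_s=\lambda^\top r$ for all $\lambda$ and $\mu$ gives the equations of (R2).

*Step 2: choice of the signs.* With $\kappa$ and $D$ fixed, define

$$C=\lceil2\log_2(1+\kappa^2)\rceil,\qquad\eta=15(C+3),\qquad k=4\eta+3.$$

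Call a stage $a\le N$ *sound* if $[a,a+L)$ is regular for every power of two $L\le N$. A stage is unsound with probability at most $\sum_{j\ge0}10^{-2^j}<1/8$. By Markov's inequality, with probability at least $1/2$ there are at most $N/4$ unsound stages.

Two further events have probability $1-o(1)$:

- All intervals $[a,a+N)$ with $a\le T$ are regular.
- The whole map $p\mapsto(\ell_t(p))_t$ has norm at most $\kappa'\sqrt N$, for a constant $\kappa'$.

Fix signs with all three properties.

Now let $|S|\le N/16$. Call $a\le N$ *clear* if $|S\cap[a,a+L)|\le L/4$ for all $L\ge1$. In particular, a clear stage is not in $S$.

Scanning from the left, we can cover the stages that are not clear by disjoint intervals in which $S$ has density above $1/4$. So there are at most $4|S|\le N/4$ such stages. We may therefore choose $M=N/2$ stages $a_1<\dots<a_M\le N$ that are both sound and clear.

*Step 3: prescribing the values of $\ell$.* Let $a$ be sound and clear, let $1\le j<2N$, and let $L$ be the largest power of two not exceeding $j$. We claim that, for every $r\in\mathbb R^{(a,a+j]}$, some $p$ supported on $[a,a+L)\setminus S$ satisfies

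$$\ell_t(p)=r_t\quad(a<t\le a+j),\qquad |p|\le N^C|r|.\tag{9}$$

Extend $r$ by zeros and start from $p=0$. For $L'=1,2,4,\dots,L$ in turn, apply (R2) with $J=[a,a+L')$ and $V=J\setminus S$. It provides a correction that makes $\ell_t(p)=r_t$ on $J^+$ and leaves all earlier values of $\ell$ unchanged.

The current $p$ is supported in $J$. By (R1), the residual on $J^+$ has norm at most $|r|+\kappa\sqrt{DL'}\,|p|$. The correction therefore has norm at most $\kappa|r|+\kappa^2|p|$. Each round multiplies $|p|+|r|$ by at most $1+\kappa^2$, and there are at most $1+\log_2N$ rounds. This proves (9).

*Step 4: the targets.* Put

$$\delta_j=N^{-\eta(3/2)^{M-j}}\qquad(1\le j\le M+1).$$

Then $\delta_{j+1}=\delta_j^{2/3}$, $\delta_M=N^{-\eta}$ and $\delta_1\le2^{-2^{N/4}}$. Also put

$$J_i=[a_M+iN,\ a_M+(i+1)N)\quad(i\ge0),\qquad \varepsilon_i=\min\{1,\ \delta_MN^{(i-1)/4}\}\quad(i\ge1).$$

Define $\theta_t=0$ if $t\in S$ or $t<a_1$. For the other stages, define

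$$\theta_t=\begin{cases}\delta_j&\text{if }a_j\le t<a_{j+1},\ j<M,\\ \delta_M&\text{if }t\in J_0,\\ \varepsilon_i&\text{if }t\in J_i,\ i\ge1.\end{cases}$$

We will construct $p$ such that

$$\ell_t(p)+\delta_1\mathbf 1_{t=a_1}=\theta_t,\qquad |p_t|^2\le\theta_t/2\qquad(1\le t\le T).\tag{10}$$

This suffices. Set $z_t=(\theta_t-|p_t|^2)^{1/2}$. The interval $J_{4\eta+1}$ lies in $[1,T]$, and $\varepsilon_{4\eta+1}=1$. So $z_t\ge1/\sqrt2$ for at least $15N/16$ stages, and (3) holds with $a=a_1$, $\delta=\delta_1$ and $\Gamma=N/2$.

*Step 5: from $\delta_1$ to $N^{-\eta}$.* Start from $p=0$. For $j=1,\dots,M-1$, use Step 3 at $a_j$ to add a vector that makes $\ell_t(p)=\theta_t$ on $(a_j,a_{j+1}]$. This vector is supported on $[a_j,a_{j+1})\setminus S$. For $j=M$, do the same on $(a_M,a_M+2N-1]$, with a vector supported on $J_0\setminus S$. No addition changes the values of $\ell$ already set.

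Let $P_j$ be the norm of $p$ after the $j$-th addition, with $P_0=0$. The residual at this addition has norm at most $\sqrt{2N}\,\delta_{j+1}+\kappa'\sqrt N\,P_{j-1}$. For large $N$, (9) gives

$$P_j\le N^{C+2}(\delta_{j+1}+P_{j-1}).$$

We show by induction that $P_j\le\delta_j^{3/5}$. The induction hypothesis gives $P_{j-1}\le\delta_j^{9/10}\le\delta_j^{2/3}$. Since $\delta_j^{1/15}\le N^{-C-3}$, we get

$$P_j\le2N^{C+2}\delta_j^{2/3}\le\delta_j^{3/5}.$$

On the support of the $j$-th addition, we thus have $|p_t|^2\le\delta_j^{6/5}\le\theta_t/2$.

*Step 6: from $N^{-\eta}$ to 1.* The equations in (10) now hold up to the end of $J_1$. For $i=1,2,\dots$, as long as $J_{i+1}$ meets $[1,T]$, apply (R2) with $J=J_i$ and $V=J_i\setminus S$. This adds a vector that makes $\ell_t(p)=\theta_t$ on $J_{i+1}$ and preserves all earlier values.

Let $U_i$ be the norm of $p$ after this addition, with $U_0=P_M$. The residual has norm at most $\sqrt N(\varepsilon_{i+1}+\kappa'U_{i-1})$. Since $p$ was zero on $J_i$ before the addition,

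$$\max_{s\in J_i}|p_s|\le\frac{\kappa(\varepsilon_{i+1}+\kappa'U_{i-1})}{\sqrt N},\qquad U_i\le U_{i-1}+\kappa(\varepsilon_{i+1}+\kappa'U_{i-1}).$$

There are at most $k$ additions, so $U_i=O(\varepsilon_{i+1}+\delta_M^{3/5})$. Moreover, $\varepsilon_{i+1}\le N^{1/4}\sqrt{\varepsilon_i}$ and $\delta_M^{3/5}\le\sqrt{\varepsilon_i}$. It follows that

$$\max_{s\in J_i}|p_s|=O\big(N^{-1/4}\sqrt{\varepsilon_i}\big).$$

For large $N$, this gives $|p_s|^2\le\theta_s/2$ on $J_i$ and completes the proof of (10). $\square$

*Proof of Theorem 3.* Apply Theorem 1 to the system of Lemma 2. The number of variables is $n=\Theta(d^2N)$. $\square$

## 4 Conclusion

The bound that makes QCR optimal in [3] cannot always be approached with multipliers of subexponential binary length, and branching on variables does not repair the loss. On the instances of Theorem 3, an ideal reformulation needs one node. Yet every run of the method either uses a multiplier with $2^{\Omega(n)}$ bits or explores $2^{\Omega(n)}$ nodes. In the usual lower bounds for branch-and-bound, such as [5], the relaxation is weak. Here it is exact, and the large tree is caused entirely by the size of the multipliers.

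These are asymptotic worst-case results. We have not tried to optimize $\gamma$, and we make no claim about the three applications tested in [3]. Multipliers are measured by their absolute value, so compressed descriptions such as repeated squaring are not excluded. Cuts and disjunctions on more than $d$ variables are not covered.

The instances also show what does help. The form $F_1$ is a sum of squares, so the semidefinite relaxation implies the linear equations $p_1=0$ and $z_1=0$. Once these are added, $F_2$ becomes a sum of squares, and so on. After $T$ such steps of facial reduction, each with small multipliers, even the linear relaxation is exact. Adding implied equations before convexifying, in the spirit of [11], can therefore improve QCR exponentially.

It remains open whether the factor $\log n$ in Theorem 2 can be removed for sparse constraints.
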